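# Sharp Sampling Rates for Convex Semi-Infinite Optimization Problems with Finitely Many Local Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive quadratic programming method of Polak and Tits treats constraints $\phi(x,\omega)\le 0$, with $\omega$ in an interval, under the hypothesis that $\phi(x,\cdot)$ has finitely many local maximizers. We determine what this hypothesis is worth when the maximizers may be degenerate. Our problems are convex, with a strongly convex cost, a Slater point and $C^r$ data, $2\le r<\infty$. Work is measured by the number $N$ of indices $\omega$ examined, and the constants in a rate may depend on the problem. Without the hypothesis, interpolation locates the solution with error $o(N^{-r/2})$. We prove that no adaptive or randomized method attains any prescribed rate $\varepsilon_N=o(N^{-r/2})$, even if there are only two variables and at most two local maximizers for every $x$. With one local maximizer, geometric convergence is possible. For strongly convex minimax problems with a single active index, finiteness changes the optimal exponent from $r/2$ to exactly $r-1$.

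**Keywords:** semi-infinite programming, adaptive discretization, rate of convergence, lower bounds.

## 1. Introduction.

Design specifications often take the form $\phi(x,\omega)\le0$ for all $\omega$ in a compact interval $\Omega$. The algorithms in [1,2,3] exploit the observation that, in applications, $\phi(x,\cdot)$ has only finitely many local maximizers. Polak and Tits [1] use it to keep their quadratic programs small. To obtain fast convergence they also assume that the maximizers are nondegenerate at the solution. Under such an assumption, quadratic convergence is known for local reduction [4] and for adaptive discretization [5]. (In general this requires the full reduced Hessian $\phi_{xx}-\phi_{x\omega}\phi_{\omega\omega}^{-1}\phi_{\omega x}$, of which [1, (2.15)] keeps the first term. We do not use the convergence theorems of [1].)

One may hope that finiteness alone permits fast convergence. For a fixed $x$ it does: a fine enough mesh isolates the peaks, and a Fibonacci search [6] then finds the maximum with geometrically decreasing error, however flat the peaks are. We show that this does not carry over to the optimization problem.

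The table gives our results for the convex $C^r$ problems of Section 2, in terms of the number $N$ of indices examined. An entry $N^{-a}$ means that some method has error $O(\varepsilon_N)$ on every problem of the class if $N^a\varepsilon_N\to\infty$, and that none does if $N^a\varepsilon_N\to0$.

| Problem | Local maximizers | Best rate |
|---|---|---|
| constrained | unrestricted | $N^{-r/2}$ |
| constrained | at most two | $N^{-r/2}$ |
| constrained | one | at least geometric |
| minimax, one active index | unrestricted | $N^{-r/2}$ |
| minimax, one active index | finitely many | $N^{-(r-1)}$ |

The second and fifth lines are the main results. For the $C^3$ data of [1], they read $N^{-3/2}$ and $N^{-2}$.

The closest earlier rates concern discretization methods. Still [7] obtains error $O(N^{-1})$ at a minimizer of order two; see also [8,9]. Hiding a bump between sample points is the classical route to worst-case lower bounds [10], but it produces a different problem for each $N$. Lower bounds for a single problem, along infinitely many $N$, go back to Trojan's theorem for linear problems (see [11]). Hinder and Jiang [12] recently proved such bounds in optimization by summing or nesting hard instances.

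We also nest hidden bumps. The difficulty is that each bump would ordinarily add a local maximizer, and the fixed-$x$ case shows that this obstacle is real. Our construction lets the solution depend on the hidden bump in such a way that the visible peak moves exactly onto it.

## 2. Problem Definition and Preliminaries.

Let $\Omega=[1,2]$ and $2\le r\le\infty$. The first problem we study is

$$\min\{f(x)\mid x\in X,\ \phi(x,\omega)\le0\ \ \forall\omega\in\Omega\}.\tag{2.1}$$

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is compact and convex. The functions $f:\mathbb R^n\to\mathbb R$ and $\phi:\mathbb R^n\times\Omega\to\mathbb R$ are $C^r$, $f$ is strongly convex on $X$, and each $\phi(\cdot,\omega)$ is convex. Some $\bar x\in X$ satisfies $\phi(\bar x,\cdot)<0$ on $\Omega$. □

We write $\mathcal P^r$ for this class. The subclass $\mathcal P^r_k$ consists of the problems in which $\phi(x,\cdot)$ has at most $k$ local maximizers for every $x\in\mathbb R^n$. Non-strict maximizers and maximizers at endpoints are counted.

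The second problem is

$$\min_{x\in\mathbb R^n}\ \max_{\omega\in\Omega}F(x,\omega).\tag{2.2}$$

In both problems $x^*$ denotes the unique solution.

**Assumption 2.2.** The function $F$ is $C^r$, $F_{xx}\succeq\gamma I$ for some $\gamma>0$, and $F(x^*,\cdot)$ has a unique global maximizer $\omega^*$. □

This class is $\mathcal Q^r$. In the subclass $\mathcal Q^r_{\rm fin}$, $F(x,\cdot)$ has finitely many local maximizers for every $x$.

**Definition 2.1.** A *sample* at $\omega$ returns the entire function $\phi(\cdot,\omega)$, or $F(\cdot,\omega)$, together with its $\omega$-derivatives up to order $r$. A *method* is a sequence of procedures $A_N$. The procedure $A_N$ knows $f$ and $X$, takes at most $N$ adaptively chosen samples, and returns a point $x_N$. It may depend measurably on a random seed. Its computations are unrestricted, and it is defined for every sequence of answers. □

This covers every algorithm that evaluates $\phi$ and its derivatives at finitely many indices per iteration, including the implementable algorithms of [1]. It excludes conceptual algorithms that are given exact maximizers free of charge.

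Both lower bounds use the following random intervals. Given integers $0<N_1<N_2<\cdots$, put

$$\alpha_0=\tfrac32,\qquad h_0=\tfrac16,\qquad h_j=\frac{h_{j-1}}{36N_j}.$$

Once $\alpha_{j-1}$ is known, the set $\{h_{j-1}/3\le|\omega-\alpha_{j-1}|\le 2h_{j-1}/3\}$ consists of a left and a right interval. Cut each into $2N_j$ closed *cells* of length $6h_j$. Choose one of the $4N_j$ cells uniformly at random, call it $C_j$, and let $\alpha_j$ be its center. Write

$$t_j=(\omega-\alpha_j)/h_j,\qquad I_j=\{\omega\mid |t_j|\le1\}.$$

Then $I_j\subset C_j=\{|t_j|\le3\}\subset\operatorname{int}I_{j-1}$. These intervals shrink to a point $\omega^*$.

**Lemma 2.1.** Attach a problem to each sequence of cells, with $f$ and $X$ fixed. Let $g_j>0$ be fixed numbers, and suppose that the following hold for each $j$.

(i) Outside $\operatorname{int}C_j$, the samples agree with those of a function that depends only on $C_1,\dots,C_{j-1}$.

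(ii) The first coordinate of $x^*$ is within $g_j/4$ of a number $a_j$ that depends only on $C_1,\dots,C_j$.

(iii) For fixed $C_1,\dots,C_{j-1}$, the values of $a_j$ for a left cell and a right cell always differ by at least $g_j$.

Then for every method there is a sequence of cells such that, with probability one over the seed, $\|x_{N_j}-x^*\|\ge g_j/4$ for infinitely many $j$.

*Proof.* Fix the seed and $C_1,\dots,C_{j-1}$, and run $A_{N_j}$ on the function in (i). It samples the interiors of at most $N_j$ cells. By (iii), there is a side, left or right, all of whose values $a_j$ are at least $g_j/2$ from the first coordinate of the output.

Let $E_j$ be the event that $C_j$ lies on that side and its interior was not sampled. This event depends only on $C_1,\dots,C_j$ and has conditional probability at least $1/4$. Hence infinitely many $E_j$ occur almost surely. On $E_j$ the run on the actual problem is the same run, so its error is at least $g_j/4$ by (ii). Fubini's theorem completes the proof. □

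## 3. A Lower Bound with Two Local Maximizers.

**Theorem 3.1.** Let $2\le r\le\infty$, and let $\varepsilon_N>0$ satisfy $N^{k/2}\varepsilon_N\to0$ for every integer $k\le r$. For every method there is a problem in $\mathcal P^r_2$, with $n=2$, on which

$$\limsup_{N\to\infty}\ \|x_N-x^*\|/\varepsilon_N=\infty\quad\text{with probability one.}\tag{3.1}$$

In this problem $x^*\in\operatorname{int}X$, and $\phi(x^*,\cdot)$ has exactly one local maximizer. That index is active, with a nonzero constraint gradient and a positive multiplier.

We describe the problem and then prove three lemmas. Write $x=(u,z)$, and abbreviate $y=z-u^2/4$ and $c(\omega)=5-\omega^2\in[1,4]$. Set

$$X=[-1,1]^2,\qquad f=e^{-y},\qquad \phi=\omega y+B(\omega)+c(\omega)\,(u-m(\omega))^2.\tag{3.2}$$

The Hessian of $f$ is positive definite. The function $\phi$ is a linear term in $z$ plus a quadratic in $u$ with $\phi_{uu}=2c-\omega/2\ge1$, so it is convex in $x$. It remains to choose $B$ and $m$.

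Let $\kappa(t)$ be a multiple of $\exp(-1/(t(1-t)))$ on $(0,1)$ and zero elsewhere, with integral $1$. Let $\beta$ be the even function with $\beta(0)=1$, $\beta'(0)=0$ and $\beta''(t)=\kappa(t-2)-\kappa(t-1)$ for $t\ge0$. It has these properties:

- $\beta=1$ on $[-1,1]$, $\beta=0$ outside $(-3,3)$, and $\beta$ is nonincreasing for $t\ge0$.
- $\beta''<0$ for $1<|t|<2$.
- On each of $[-3,-2]$ and $[2,3]$, $\beta''$ first increases strictly and then decreases strictly.

Let $\chi$ be a $C^\infty$ function equal to $1$ for $|t|\le4/3$ and to $0$ for $|t|\ge5/3$. Let $B_0$ be a concave $C^\infty$ function that vanishes on $I_0$ and has $B_0''\le-1/2$ for $|t_0|\ge4/3$. For parameters $\tau_j>0$ and $\sigma_j\ge0$, $j\ge1$, put

$$
\begin{aligned}
V_j&=-\tau_j(\omega^2+5)\,\chi(t_{j-1}),\\
H_j&=\tau_j\big[c(\alpha_j)\beta(t_j)+(\omega-\alpha_j)^2\chi(t_j)\big],\\
Z_j&=\sigma_j\,\beta(6t_{j-1}-3),
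\end{aligned}
$$

$$B=B_0+\sum_{j\ge1}(V_j+H_j),\qquad m=\sum_{j\ge1}Z_j.$$

The terms $V_j$ and $Z_j$ do not depend on $C_j$, and $H_j$ is the bump hidden in $C_j$. The term $Z_j$ is supported in $I_{j-1}$. It equals $0$ on the left cells and $\sigma_j$ on the right cells.

Let $B_j$ and $m_j$ be the partial sums through index $j$. On $I_j$ we have $V_j+H_j=-2\tau_j\alpha_j\omega$. Hence

$$B_j=-y_j\omega\quad\text{and}\quad m_j=u_j\quad\text{on }I_j,\tag{3.3}$$

where $y_0=u_0=0$, $y_j=y_{j-1}+2\tau_j\alpha_j$, and $u_j-u_{j-1}$ is $0$ for a left cell and $\sigma_j$ for a right cell. This explains the height of the bump: at $y=y_j$, the visible parabola $(y-y_{j-1})\omega-\tau_j(\omega^2+5)$ peaks precisely at $\alpha_j$.

Let $\|\cdot\|_k$ be the largest supremum norm of a derivative of order at most $k$, and put $\tau_0=1/4$. We call the parameters *admissible* if, for all $j\ge1$ and all choices of cells,

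$$\tau_j\ge Kh_{j-1}^{-4}\sigma_j^2,\tag{3.4}$$

$$\|V_j\|_k+\|H_j\|_k+\|Z_j\|_k\le2^{-j}\tau_{j-1}h_{j-1},\qquad k=\min(r,j+1),\tag{3.5}$$

$$H_j''\le0\quad\text{for }4/3\le|t_j|\le2.\tag{3.6}$$

Here $K$ is an absolute constant specified in the next proof. Condition (3.6) holds once $h_j$ is small, because

$$H_j''=\tau_j\big[c(\alpha_j)h_j^{-2}\beta''(t_j)+(t^2\chi)''(t_j)\big].$$

The three lemmas assume admissible parameters. By (3.5), the $\tau_j$ decrease, $B$ and $m$ are $C^r$, and

$$\|B-B_j\|_2+\|m-m_j\|_2\le\tau_jh_j\qquad(j\ge0).\tag{3.7}$$

For $j\ge1$ define the *zones* $W_j^-=\{-3\le t_j\le-2\}$ and $W_j^+=\{2\le t_j\le3\}$. Let $W$ be the union of all zones and $\{\omega^*\}$. Fix any $x\in\mathbb R^2$ and write $p(\omega)=\phi_\omega(x,\omega)$.

**Lemma 3.1.** We have $p'<0$ on $\Omega\setminus W$.

*Proof.* Let $d=u-m$. Then $p'=B''+(cd^2)''$, and maximizing over $d$ gives

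$$(cd^2)''=-2d^2-(4c'm'+2cm'')d+2cm'^2\le\tfrac18(4c'm'+2cm'')^2+2cm'^2.\tag{3.8}$$

On $I_{j-1}\setminus I_j$ we have

$$B=-y_{j-1}\omega-\tau_j(\omega^2+5)+H_j+V_{j+1},\qquad m=u_{j-1}+Z_j.\tag{3.9}$$

First let $\omega\in I_{j-1}\setminus C_j$. Then $B''=-2\tau_j$. The right side of (3.8) is at most $Kh_{j-1}^{-4}\sigma_j^2$ for a constant $K>0$ depending only on $\beta$. Thus $p'\le-\tau_j$ by (3.4).

The remaining points satisfy $1<|t_j|<2$ for some $j\ge1$, or $|t_j|>1$ with $j=0$. There $m$ is locally constant, so $p'\le B_j''+V_{j+1}''$. If $|t_j|\le4/3$, then $B_j''\le0$ and $V_{j+1}''=-2\tau_{j+1}$. Otherwise $B_j''\le-2\tau_j$, by (3.6) or the choice of $B_0$, while $|V_{j+1}''|\le\tau_j$ by (3.5). In both cases $p'<0$. □

**Lemma 3.2.** If $\omega<\omega'$ are points of $W$ that do not lie in the same zone, then $p(\omega)>p(\omega')$.

*Proof.* On $W_j^\pm$ we have $m=u_j$, and (3.9) gives

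$$p(\omega)=y-y_j+R(\omega)-2\omega(u-u_j)^2,\qquad R=-2\tau_jh_jt_j+\frac{\tau_jc(\alpha_j)}{h_j}\beta'(t_j).\tag{3.10}$$

Here $R\ge4\tau_jh_j$ on $W_j^-$ and $R\le-4\tau_jh_j$ on $W_j^+$.

Now take $w\in W\cap I_j$. Then $m'(w)=0$, because $m$ is constant on each zone and $m_i'(\omega^*)=0$ for all $i$. By (3.3) and (3.7),

$$p(w)=y-y_j+R_1-2w(u-m(w))^2,\qquad |R_1|\le\tau_jh_j,\quad |m(w)-u_j|\le\tau_jh_j.$$

For $1\le s<t\le2$ and real $a,b$, minimizing over $u$ gives

$$2t(u-a)^2-2s(u-b)^2\ge-\frac{2st}{t-s}(a-b)^2\ge-\frac{8(a-b)^2}{t-s}.$$

The distance from $w$ to $W_j^\pm$ is at least $h_j$. So, for $\omega\in W_j^-$,

$$p(\omega)-p(w)\ge4\tau_jh_j-\tau_jh_j-8\tau_j^2h_j>0.$$

The same bound holds for $p(w)-p(\omega')$ when $\omega'\in W_j^+$. Taking $w=\omega^*$ also compares $W_j^-$ with $W_j^+$. This covers all pairs. □

**Lemma 3.3.** Problem (3.2) belongs to $\mathcal P^r_2$. Its solution is given by $u^*=\lim u_j$ and $y^*=\lim y_j$, and has the additional properties listed in Theorem 3.1.

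*Proof.* Let $T=\{\omega\mid p(\omega)=0,\ p'(\omega)\ge0\}$. By Lemmas 3.1 and 3.2, two distinct points of $T$ would lie in the same zone. By (3.10), $p'$ on that zone is a positive multiple of $\beta''(t_j)$ plus a constant. It would therefore be positive strictly between the two points, which is impossible since $p$ vanishes at both. So $T$ has at most one point.

Strictly between any two local maximizers of $\phi(x,\cdot)$ there is a local minimizer, and it belongs to $T$. Hence there are at most two local maximizers.

By (3.3) and (3.7), $m(\omega^*)=u^*$, $B(\omega^*)=-y^*\omega^*$ and $B'(\omega^*)=-y^*$. The same formulas give

$$|u^*-u_j|\le\tau_jh_j,\qquad|y^*-y_j|\le\tau_jh_j.\tag{3.11}$$

Let $x^*$ be the point with $u=u^*$ and $y=y^*$. The case $j=0$ of (3.11) shows that $x^*\in\operatorname{int}X$. Moreover,

$$\phi(x,\omega^*)=\omega^*(y-y^*)+c(\omega^*)(u-u^*)^2.\tag{3.12}$$

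Take $x=x^*$. Then $p(\omega^*)=0$, so $p>0$ on every $W_j^-$ by Lemma 3.2. From any other $\omega<\omega^*$, $p$ decreases until the next such zone is reached. Thus $p>0$ on $[1,\omega^*)$, and similarly $p<0$ on $(\omega^*,2]$. So $\omega^*$ is the only local maximizer, and $x^*$ is feasible.

By (3.12), every feasible point has $y\le y^*$, so $x^*$ is optimal. Decreasing $z$ slightly gives a Slater point. Finally, $\phi_x(x^*,\omega^*)=\omega^*\nabla y\ne0$, and the multiplier is $e^{-y^*}/\omega^*>0$. □

*Proof of Theorem 3.1.* Choose $N_1,N_2,\dots$ in turn, and set

$$\sigma_j=4j\,\varepsilon_{N_j},\qquad\tau_j=Kh_{j-1}^{-4}\sigma_j^2.$$

With the earlier parameters fixed, the left side of (3.5) is $O(\varepsilon_{N_j}+N_j^k\varepsilon_{N_j}^2)$, uniformly in the cells. A large $N_j$ therefore gives (3.5), (3.6) and $\tau_j\le\sigma_j$. None of these parameters depends on the cells.

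Apply Lemma 2.1 with $a_j=u_j$ and $g_j=\sigma_j$. Outside $\operatorname{int}C_j$, the functions $B$ and $m$ agree, with their derivatives, with $B_{j-1}+V_j$ and $m_j$. This gives (i). Condition (ii) follows from (3.11), and (iii) from the definition of $u_j$. Hence the error is at least $j\varepsilon_{N_j}$ for infinitely many $j$. □

The same construction gives two further bounds.

**Corollary 3.1.** Let $2\le r\le\infty$.

(i) If $\varepsilon_N$ is as in Theorem 3.1, every method satisfies (3.1) on some problem in $\mathcal Q^r$ with $n=1$.

(ii) If $\varepsilon_N>0$ and $N^k\varepsilon_N\to0$ for every integer $k\le r$, every method satisfies (3.1) on some one-variable linear program

$$\max\{y\in[-1,1]\mid \omega y+B(\omega)\le0\ \ \forall\omega\in\Omega\}$$

in which $B$ is $C^r$ and the constraint has at most two local maximizers for every $y$.

*Proof.* (i) Take $F(u,\omega)=[B(\omega)+c(\omega)(u-m(\omega))^2]/\omega$. Then $F_{uu}\ge1$ and $\phi=\omega(y+F)$. By Lemma 3.3 and (3.12), the solution is $u^*$ and its only active index is $\omega^*$. Lemma 2.1 applies as before.

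(ii) Take $\sigma_j=0$, $u=0$ and $\tau_j=4j\varepsilon_{N_j}/h_{j-1}$. These parameters are admissible for large $N_j$. Apply Lemma 2.1 with $a_j=y_j$ and $g_j=\tau_jh_{j-1}$. Its condition (ii) follows from (3.11). Its condition (iii) holds because left and right centers are at least $2h_{j-1}/3$ apart. □

**Remark.** For $r\ge3$, problem (3.2) satisfies Assumptions 2.1, 2.2, 3.2 and 3.3 of [1], and $x^*$ is a strong local solution as defined there. Among the hypotheses of the local theory in [1], only Assumption 3.1 fails, because $\phi_{\omega\omega}(x^*,\omega^*)=0$. The case $r=\infty$ excludes every prescribed superpolynomial rate, even for $C^\infty$ data.

## 4. Two Algorithms Showing That the Bound Is Sharp.

Neither the exponent $r/2$ nor the number two in Theorem 3.1 can be improved. The arguments in this section use standard tools, and we record two of them first.

The first is piecewise interpolation. Cut $\Omega$ into $q$ equal pieces. On each, interpolate a $C^k$ function by a polynomial of degree $k$ at $k+1$ equally spaced points, including the endpoints. By Taylor's theorem the uniform error is $o(q^{-k})$. For a jointly $C^k$ function of $(x,\omega)$, this holds uniformly for $x$ in a compact set.

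The second is the *Slater shift* (compare [15]). Suppose that $x\in X$ and $\phi(x,\cdot)\le\eta$ on a set $T\subset\Omega$, with $\eta\ge0$ small. By convexity, moving $x$ a distance $O(\eta)$ toward $\bar x$ gives a point of $X$ with $\phi\le-\eta$ on $T$.

**Proposition 4.1.** For $2\le r<\infty$, error $o(N^{-r/2})$ is attainable on $\mathcal P^r$ and on $\mathcal Q^r$ from samples on a uniform mesh.

*Proof.* Interpolate $\phi$ in $\omega$ with degree $r$. This gives $\tilde\phi$ with error $\eta=o(N^{-r})$ on $X\times\Omega$. Let $x_N$ be a global solution of (2.1) with $\tilde\phi$ in place of $\phi$.

Shifting $x^*$ shows that this problem is feasible for large $N$, and that $f(x_N)\le f(x^*)+O(\eta)$. Shifting $x_N$ gives a feasible point $x'$ of (2.1) with $\|x'-x_N\|=O(\eta)$. Then $f(x')\le f(x^*)+O(\eta)$, and strong convexity gives $\|x'-x^*\|^2=O(\eta)$.

For (2.2), minimize the maximum of the interpolant over the closed unit balls centered at the minimizers of the sampled functions $F(\cdot,\omega)$. These balls lie in a fixed compact set. They contain $x^*$ for large $N$, because $x^*$ minimizes $F(\cdot,\omega^*)$ by Danskin's theorem. The result is optimal to within $o(N^{-r})$, and strong convexity applies again. □

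The next algorithm combines interval search [6] with the exchange of minimum and maximum familiar from Sion's theorem [13].

**Algorithm 4.1.**

*Step 0.* Set $J=\Omega$.

*Step 1.* Sample the points $w_1<w_2$ that trisect $J$. Let $\hat x$ solve (2.1) with these two indices only.

*Step 2.* If $\phi(\hat x,w_1)\le\phi(\hat x,w_2)$, remove from $J$ the points below $w_1$. Otherwise remove those above $w_2$. Go to Step 1. □

**Proposition 4.2.** On $\mathcal P_1^r$, Algorithm 4.1 has $\|\hat x-x^*\|=O((2/3)^{N/4})$ after $N$ samples.

*Proof.* Having one local maximizer, each $\phi(x,\cdot)$ increases strictly before it and decreases strictly after it. Let $v(T)$ be the optimal value when only the indices in $T$ are imposed. By the Slater shift, $v(\{\omega\})$ is Lipschitz in $\omega$.

We claim that $v(J)=\max_{\omega\in J}v(\{\omega\})$ for every closed interval $J$. Let $x_J$ be the solution for $J$, and let $w$ be the unique maximizer of $\phi(x_J,\cdot)$ on $J$. If $v(\{w\})<v(J)$, some $x'\in X$ has $\phi(x',w)<0$ and $f(x')<f(x_J)$. A short step from $x_J$ toward $x'$ is then feasible on $J$ and lowers the cost. This contradiction proves the claim.

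If $\phi(\hat x,w_1)\le\phi(\hat x,w_2)$, then $\hat x$ satisfies every constraint with $\omega\le w_1$. So $v(\{\omega\})\le f(\hat x)\le v([w_1,w_2])$ for these $\omega$. The other case is symmetric. By the claim, Step 2 preserves $v(J)=f(x^*)$.

It follows that $f(\hat x)\ge v(\{w_1\})\ge f(x^*)-O(|J|)$. Since $x^*$ is feasible in Step 1, strong convexity gives $\|\hat x-x^*\|^2=O(|J|)$. Each pair of samples multiplies $|J|$ by $2/3$. □

## 5. The Optimal Exponent for Minimax Problems with One Active Index.

In (3.2), the variable $y$ tilts the graph of the constraint. In the epigraph form of (2.2), the corresponding variable only translates it. We now show that, with one active index, this changes the exponent when $r>2$.

**Theorem 5.1.** Let $2\le r<\infty$ and $\varepsilon_N>0$.

(i) If $N^{r-1}\varepsilon_N\to\infty$, some deterministic method has error $O(\varepsilon_N)$ on every problem in $\mathcal Q^r$ for which $F(x^*,\cdot)$ has finitely many local maximizers.

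(ii) If $N^{r-1}\varepsilon_N\to0$, every method satisfies (3.1) on some problem in $\mathcal Q^r_{\rm fin}$ with $n=1$.

Let $\xi(\omega)$ be the minimizer of $F(\cdot,\omega)$. One sample determines it. The implicit function theorem shows that $\xi$ is $C^{r-1}$, and Danskin's theorem gives $x^*=\xi(\omega^*)$. For a finite mesh $M$ containing the endpoints of $\Omega$, let $x_M$ minimize $\psi_M(x)=\max_{\omega\in M}F(x,\omega)$.

**Lemma 5.1.** Under the hypotheses of Theorem 5.1(i), there is a constant $\Lambda$ such that, for every sufficiently fine mesh $M$,

$$\|x_M-x^*\|\le\Lambda\,\|\xi(\hat\omega)-\xi(\omega^*)\|.$$

Here $\hat\omega=\omega^*$ if $\omega^*\in M$, and otherwise $\hat\omega$ is one of the two neighbors of $\omega^*$ in $M$.

*Proof.* We first show that $F(x^*,\cdot)$ is monotone on each side of $\omega^*$, near $\omega^*$. Suppose $\omega^*>1$. Take an interval $[\omega^*-\delta,\omega^*]\subset\Omega$ containing no other local maximizer, and let $a<\omega^*$ minimize $F(x^*,\cdot)$ on it. If $F(x^*,s)>F(x^*,t)$ for some $a\le s<t\le\omega^*$, there would be a local maximizer in $(a,t)$. So the function is nondecreasing on $[a,\omega^*]$. The right side is symmetric.

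Since the global maximizer is unique, it follows that on a fine mesh $\psi_M(x^*)=F(x^*,\hat\omega)$ for a point $\hat\omega$ as described. Put $e=\|x_M-x^*\|$. Strong convexity of $\psi_M$ and of $F(\cdot,\hat\omega)$ gives

$$F(x^*,\hat\omega)\ge F(x_M,\hat\omega)+\tfrac\gamma2e^2\ge F(x^*,\hat\omega)-\|F_x(x^*,\hat\omega)\|\,e+\gamma e^2.$$

Hence $\gamma e\le\|F_x(\xi(\omega^*),\hat\omega)-F_x(\xi(\hat\omega),\hat\omega)\|$. The lemma follows because $F_{xx}$ is bounded on compact sets. □

It therefore suffices to make $\xi$ vary little across the mesh interval containing $\omega^*$. We do not know which interval this is, so we refine wherever the curve $\xi$ passes near the current estimate. Polynomial approximation bounds the number of new points, an idea familiar from Yomdin's quantitative Sard theorem [14].

Let $\xi_k$ be the interpolant of $\xi$ of degree $r-1$ on $2^k$ equal pieces, and put $\rho_k=2^{-k(r-1)}$.

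**Algorithm 5.1.**

*Parameters.* Integers $s,L\ge1$.

*Step 0.* Let $M$ be the uniform mesh with $(r-1)2^{rs}$ intervals. Set $k=s$.

*Step 1.* Sample the new points of $M$ and set $\hat x_k=x_M$. If $k=rs$, return $\hat x_k$.

*Step 2.* For each of the $2^k$ pieces, each coordinate $\xi_k^i$ that is not constant on that piece, and each integer $l$ with $|l|\le2L$, add to $M$ all solutions in the piece of

$$\xi_k^i(\omega)=\hat x_k^i+l\rho_k/L.\tag{5.1}$$

Increase $k$ by one and go to Step 1. □

*Proof of Theorem 5.1(i).* The initial mesh contains all the interpolation nodes. Equation (5.1) has at most $r-1$ solutions in a piece. So the total number of samples is at most $6nrL\,2^{rs}$.

We claim that $\|\hat x_k-x^*\|\le\rho_k$ for $s\le k\le rs$, once $s$ and $L$ exceed constants depending on the problem. For $k=s$, Lemma 5.1 gives error $O(2^{-rs})=O(2^{-s}\rho_s)$, which suffices.

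Assume the claim for some $k<rs$, and let $\eta_k=\sup\|\xi-\xi_k\|=o(\rho_k)$. For large $s$,

$$\|\xi_k(\omega^*)-\hat x_k\|\le\eta_k+\rho_k\le2\rho_k.$$

So each coordinate of $\xi_k(\omega^*)$ lies within the range of the levels in (5.1). If $\omega^*$ belongs to the new mesh, Lemma 5.1 gives error zero.

Otherwise, the open interval between its neighbors lies in one piece and contains no mesh point. On it, each $\xi_k^i$ is constant or stays between two consecutive levels. Lemma 5.1 then gives

$$\|\hat x_{k+1}-x^*\|\le\Lambda\big(\sqrt n\,\rho_k/L+2\eta_k\big)\le\rho_{k+1}$$

for large $s$ and $L$. This proves the claim.

Choose integers $L_N\to\infty$ with $L_N\le\sqrt N$ and $L_N^{r-1}\le N^{r-1}\varepsilon_N$ for large $N$. Given $N$, take $L=L_N$ and the largest $s$ with $6nrL\,2^{rs}\le N$. Then $s\to\infty$, and the error is eventually at most $\rho_{rs}=O((L_N/N)^{r-1})=O(\varepsilon_N)$. □

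*Proof of Theorem 5.1(ii).* We use the cells of Section 2 with new parameters. Let $b$ be the even $C^r$ function that equals $1$ on $[-1,1]$, vanishes outside $(-3,3)$, and has derivative proportional to $-((t-1)(3-t))^r$ on $[1,3]$. Put $\sigma_j=36j\varepsilon_{N_j}/h_{j-1}$. Choose the $N_j$ in turn so large that

$$\sigma_j\le\delta\,2^{-j}h_j^{r-1},\qquad\sigma_{j+1}\le\sigma_jh_j^2/100,\tag{5.2}$$

where $\delta\in(0,1]$ is a small constant depending only on $r$. Starting from $u_0=\nu_0=0$, define

$$d_j=\sigma_j/\sqrt{\alpha_j},\qquad u_j=u_{j-1}+d_j,\qquad\nu_j=\nu_{j-1}+\sigma_j^2(\alpha_j+5/\alpha_j),$$

$$G_j(u,\omega)=\nu_j+2\sigma_{j+1}^2\omega+c(\omega)(u-u_j)^2,\qquad\theta_j=b(t_j)\,b\big((u-u_j)/h_j\big).$$

Direct expansion gives

$$D_j:=G_j-G_{j-1}=d_j^2(\omega-\alpha_j)^2+2\sigma_{j+1}^2\omega-2d_jc(\omega)(u-u_j).\tag{5.3}$$

Set $F=G_0+\sum_{j\ge1}\theta_jD_j$ and $u^*=\lim u_j$. By (5.2),

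$$0\le u^*-u_j\le\sigma_jh_j^2/50.\tag{5.4}$$

Also, $\theta_j=1$ on the support of $\theta_{j+1}$, since $C_{j+1}\subset I_j$ and $3h_{j+1}+d_{j+1}\le h_j$.

*Smoothness and convexity.* On the support of $\theta_j$, (5.3) shows that $D_j=O(\sigma_jh_j)$ and that all its derivatives are $O(\sigma_j)$. Thus $\|\theta_jD_j\|_r=O(\sigma_jh_j^{1-r})$, which is at most $2^{-j}$ for small $\delta$. So $F$ is $C^r$, and $F_{uu}\ge2c-1\ge1$.

*The point $u^*$.* Put $e_j=(u^*-u_j)/d_j$, so that $0\le e_j\le h_j^2/30$ by (5.4). The function

$$\partial_\omega G_{j-1}(u^*,\omega)=2\sigma_j^2-2\omega(u^*-u_{j-1})^2$$

is strictly decreasing and vanishes at $\alpha_j(1+e_j)^{-2}\in I_j$. Likewise $\partial_\omega G_j(u^*,\cdot)$ vanishes in $I_{j+1}\subset I_j$. Outside $I_j$, (5.3) gives $D_j(u^*,\omega)\ge d_j^2(h_j^2-8e_j)>0$.

On $I_{j-1}\setminus I_j$, or on $\Omega\setminus I_1$ when $j=1$, we have

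$$F_\omega(u^*,\omega)=(1-b(t_j))\,\partial_\omega G_{j-1}+b(t_j)\,\partial_\omega G_j+h_j^{-1}b'(t_j)D_j.$$

This is positive to the left of $I_j$ and negative to the right. So $\omega^*$ is the only local maximizer of $F(u^*,\cdot)$.

The $j$th partial sum of $F$ equals $G_j$ near $(u^*,\omega^*)$. Hence $F_u(u^*,\omega^*)=\lim2c(\omega^*)(u^*-u_j)=0$, and $u^*$ solves (2.2).

*The points $u\ne u^*$.* Only finitely many $\theta_j(u,\cdot)$ are nonzero. So $\Omega$ splits into finitely many intervals, on each of which

$$F(u,\cdot)=G_{j-1}+\lambda\,b(t_j)D_j$$

for some $j\ge1$ and some constant $\lambda\in[0,1]$, with $b(t_j)$ a polynomial in $\omega$. If $b(t_j)$ is constant there, or if $\lambda D_j(u,\cdot)\equiv0$, this is a convex combination of $G_{j-1}$ and $G_j$, whose coefficient of $\omega$ is positive. Otherwise it has degree greater than two. In either case it is a nonconstant polynomial. So $F(u,\cdot)$ has finitely many local maximizers, and the problem belongs to $\mathcal Q^r_{\rm fin}$.

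*The error.* Apply Lemma 2.1 with $a_j=u_j$ and $g_j=\sigma_jh_{j-1}/9=4j\varepsilon_{N_j}$. Its condition (i) holds with $G_0+\sum_{i<j}\theta_iD_i$, because the $\sigma_i$ do not depend on the cells. Condition (ii) follows from (5.4). For (iii), left and right centers are at least $2h_{j-1}/3$ apart, and the derivative of $\alpha^{-1/2}$ has modulus at least $1/6$ on $\Omega$. The error is therefore at least $j\varepsilon_{N_j}$ infinitely often. □

**Computational Considerations.** Algorithm 5.1 uses only finite convex programs and roots of polynomials of degree at most $r-1$. It needs no derivative bounds, no convexity modulus and no count of the maximizers. Our analysis counts samples and assumes that these subproblems are solved exactly. The interpolated problem in Proposition 4.1 need not be convex, so that proposition is a statement about information only.

## 6. Conclusion

For convex constrained problems, finiteness of the set of local maximizers does not improve the optimal sampling exponent, even when there are at most two. For minimax problems with one active index and $C^3$ data, it improves the exponent from $3/2$ to exactly $2$.

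Theorem 3.1 also limits any redesign of the mesh refinement in [1]. Consider a deterministic iterative algorithm that has used $n_\ell$ samples when it produces its $\ell$th iterate $x^{(\ell)}$, where $n_\ell$ is strictly increasing. Fix $0<a<2/3$. Apply the theorem, with $\varepsilon_N=N^{-1/a}$, to the last iterate available within $N$ samples. On some problem in $\mathcal P^3_2$ we obtain

$$n_{\ell+1}\ge\|x^{(\ell)}-x^*\|^{-a}\quad\text{for infinitely many }\ell.$$

So an algorithm that converges R-quadratically throughout this class must, on some problem, use doubly exponentially many indices along a subsequence of iterations.

Our lower bounds hold for infinitely many $N$, which is enough to exclude a rate; we do not claim them for all large $N$. For constraints affine in $x$ with finitely many local maximizers, Proposition 4.1 and Corollary 3.1(ii) place the optimal exponent between $r/2$ and $r$. We have not determined its value.
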